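\documentclass[a4paper, 11pt, headings=small, abstract]{scrartcl}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Exp}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Pc}{\mathcal P_{\mathrm c}}

\begin{document}

\title{\Large On the weak discontinuity of Chatterjee's correlation coefficient: a proof by rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}
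\maketitle

\begin{abstract}
B\"ucher and Dette showed that a random vector $(X,Y)$ with continuous margins is the weak limit of vectors whose Chatterjee coefficient equals any prescribed number between $\xi(X,Y)$ and one. Their proof rests on the denseness of shuffles of Min. We give a short proof from the definition of $\xi$, which needs neither copulas nor an approximation theorem: whenever $X$ exceeds a threshold, round it up and store $Y$ in the vacated digits. The approximating sequence is explicit, leaves $Y$ unchanged and converges uniformly. The known consequences for tests and confidence intervals follow in a few lines.
\end{abstract}

\section{Introduction}

How strongly a real random variable $Y$ depends on another one, $X$, is now often measured by the coefficient
\begin{equation} \label{eq:xi}
\xi(X,Y) = \frac{\int \Var( \Exp[ \bm 1(Y \ge y) \mid X]) \diff P_Y(y)}{\int \Var(\bm 1(Y \ge y)) \diff P_Y(y)},
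\end{equation}
where $P_Y$ is the law of $Y$. It goes back to \cite{DetSto13} for variables with continuous cumulative distribution functions (cdfs), and to \cite{Cha21} for general non-constant $Y$. Its values lie in $[0,1]$, with $0$ characterizing independence and $1$ characterizing that $Y$ is almost surely a measurable function of $X$.

These two characterizations rule out continuity under weak convergence, because perfectly dependent pairs can converge in law to an independent pair \citep{KimSam78,MikShe92}. The main result of \citet[Proposition~2.3]{BucDet24} is much more precise: if $(X,Y)$ has continuous margins, then \emph{every} value in $[\xi(X,Y),1]$ is attained exactly along a sequence of pairs with continuous margins that converges weakly to $(X,Y)$.

Their proof, which is the only one of the full statement that we know of, proceeds as follows. One passes to the copula of $(X,Y)$, invokes the theorem that shuffles of Min are dense among all copulas, and mixes the copula with its $k$th approximating shuffle. The coefficient of the mixture is expanded by means of a formula for $\xi$ in terms of copula derivatives, and the mixing weight is then adjusted for each $k$ by the intermediate value theorem. The discontinuity example in \citet[Example~1.1]{AnsFuc25} relies on shuffles too.

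The aim of this note is to replace this construction by one formula. Let $g(y)=1/(1+e^{-y})$, a strictly increasing map from $\R$ to $(0,1)$. For a threshold $t\in[-\infty,\infty]$ and $k\in\N$, put
\begin{equation} \label{eq:Xk}
X_k =
\begin{cases}
X, & \text{if } X \le t, \\[1mm]
\dfrac{\lceil kX \rceil + g(Y)}{k}, & \text{if } X > t.
\end{cases}
\end{equation}
Below the threshold nothing has changed, while above it $Y$ can be read off from $X_k$. The effect is easiest to see under independence, where we obtain an explicit form of Corollary~1.1 in \cite{BucDet24}.

\begin{corollary} \label{cor:indep}
If $X$ and $Y$ are independent with continuous cdfs, then $0 \le X_k-X<2/k$ and $\xi(X_k,Y)=\Pr(X>t)$ for all $k\in\N$.
\end{corollary}

The idea of hiding one variable in the late digits of another is not ours. It is the key device of \citet[Section~2.1]{ShaPet20} in their proof that conditional independence is not testable. What we add is the observation that, if the device is applied only above a threshold, $1-\xi$ is simply truncated at that threshold, in a way that does not depend on $k$. Of the steps listed above, only one application of the intermediate value theorem remains.

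Section~\ref{sec:main} contains the proof for general $(X,Y)$. For completeness, Sections~\ref{sec:tests} and~\ref{sec:intervals} deduce the statistical conclusions of \cite{BucDet24}.

\section{Rounding and prescribed values of the coefficient}
\label{sec:main}

Write $I_y=\bm 1(Y\ge y)$, and let $\langle x\rangle = x-\lfloor x\rfloor$ denote the fractional part of $x$. If $Y$ has a continuous cdf, the denominator in \eqref{eq:xi} is $\int_0^1 u(1-u)\diff u=1/6$. The law of total variance then turns \eqref{eq:xi} into the familiar form
\begin{equation} \label{eq:error}
1-\xi(X,Y) = 6\int \Exp\big[ (I_y-\Exp[I_y\mid X])^2 \big] \diff P_Y(y).
\end{equation}
Taking $Y_k=Y$ in the following result gives Proposition~2.3 of \cite{BucDet24}, since pointwise convergence implies weak convergence.

\begin{proposition} \label{prop:main}
Let $X$ and $Y$ have continuous cdfs and let $\xi_0\in[\xi(X,Y),1]$. There is a threshold $t\in[-\infty,\infty]$ such that, for all $k\in\N$, the variable $X_k$ in \eqref{eq:Xk} has a continuous cdf and satisfies
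\[
0\le X_k-X<2/k \qquad\text{and}\qquad \xi(X_k,Y)=\xi_0 .
\]
\end{proposition}

\begin{proof}
Let $t$ be arbitrary for now. By \eqref{eq:Xk}, we have $0\le X_k-X<2/k$ and $\{X_k>t\}=\{X>t\}$, and on this event $g(Y)=\langle kX_k\rangle$. In particular, $X_k$ has no atoms:
\[
\Pr(X_k=x)\le \Pr(X=x)+\Pr\big(g(Y)=\langle kx\rangle\big)=0 .
\]
Next, for each $y$, almost surely,
\begin{equation} \label{eq:cond}
\Exp[I_y\mid X_k] = \bm 1(X\le t)\, \Exp[I_y\mid X] + \bm 1(X>t)\, I_y .
\end{equation}
Indeed, the right-hand side is a measurable function of $X_k$, because $X=X_k$ on $\{X_k\le t\}$ and $Y=g^{-1}(\langle kX_k\rangle)$ on $\{X_k>t\}$. Subtracting it from $I_y$ leaves $\bm 1(X\le t)(I_y-\Exp[I_y\mid X])$. This integrates to zero over $\{X_k\in B\}$ for every Borel set $B$, because $\{X\le t,\, X_k\in B\}=\{X\le t,\, X\in B\}\in\sigma(X)$.

Inserting \eqref{eq:cond} into \eqref{eq:error} for the pair $(X_k,Y)$ gives
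\begin{equation} \label{eq:r}
1-\xi(X_k,Y) = 6\int \Exp\big[ \bm 1(X\le t)\,(I_y-\Exp[I_y\mid X])^2 \big] \diff P_Y(y) =: r(t),
\end{equation}
which does not depend on $k$. The function $r$ is continuous on $[-\infty,\infty]$, as $0\le r(t)-r(s)\le 6\Pr(s<X\le t)$ for $s<t$. Since $r(-\infty)=0$ and $r(\infty)=1-\xi(X,Y)$, some $t$ satisfies $r(t)=1-\xi_0$.
\end{proof}

If $X$ and $Y$ are independent, the expectation in \eqref{eq:r} equals $\Pr(X\le t)\Var(I_y)$. Hence $r(t)=\Pr(X\le t)$, which proves Corollary~\ref{cor:indep}. The two complements below are not needed for the main result.

\begin{remark}~
\begin{enumerate}[(i)]
\item Both margins can be kept fixed, as they are in the copula construction. Let $F$ and $F_k$ be the cdfs of $X$ and $X_k$, with quantile functions $F^{-1}$ and $F_k^{-1}$. Then $U_k=F_k(X_k)$ is uniform, so $\tilde X_k=F^{-1}(U_k)$ has cdf $F$. As $X_k=F_k^{-1}(F(\tilde X_k))$ almost surely, $X_k$ and $\tilde X_k$ generate the same $\sigma$-field up to null sets, and thus $\xi(\tilde X_k,Y)=\xi_0$. From $0\le X_k-X<2/k$ we get
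\[
F(X-2/k)\le U_k\le F(X+2/k),
\]
so that $U_k\to F(X)$. The uniform variable $F(X)$ almost surely avoids the countably many jumps of $F^{-1}$. Therefore $\tilde X_k\to F^{-1}(F(X))=X$ almost surely.

\item No construction can reach a value $\xi_0<\xi(X,Y)$; compare Remark~2.4 in \cite{BucDet24}. This follows from a standard semicontinuity argument. Let $Y'\sim P_Y$ be independent of $(X,Y)$. Conditional expectations minimize mean squared error, and bounded continuous functions are dense in $L^2(P_X\otimes P_Y)$, so \eqref{eq:error} can be written as
\[
1-\xi(X,Y) = 6 \inf_{h\in C_b(\R^2)} \Exp\big[ (\bm 1(Y\ge Y')-h(X,Y'))^2 \big].
\]
Consider any sequence of pairs $(X_k,Y_k)$ with continuous margins that converges weakly to $(X,Y)$. The associated triples $(X_k,Y_k,Y_k')$ converge weakly to $(X,Y,Y')$. For fixed $h$, the integrand is bounded and is continuous outside the null set $\{Y=Y'\}$, so the expectations converge. Taking the infimum over $h$ yields $\limsup_k \{1-\xi(X_k,Y_k)\}\le 1-\xi(X,Y)$.
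\end{enumerate}
\end{remark}

\section{Implications for tests of independence}
\label{sec:tests}

Let $\Pc$ be the set of laws on $\R^2$ with continuous marginal cdfs, and write $\xi(P)$ for the coefficient of a pair with law $P$. Call a statistic $T_n:(\R^2)^n\to\R^d$ \emph{regular} if it is continuous on the open set of samples that have no ties in either coordinate. All rank statistics are regular. The next lemma isolates the argument that \cite{BucDet24} use for both of their applications.

\begin{lemma} \label{lem:closed}
Let $T_n$ be regular and let $B\subset\R^d$ be closed. For all $P\in\Pc$ and $\xi_0\in[\xi(P),1]$,
\[
\inf\big\{ Q^{\otimes n}(T_n\in B) : Q\in\Pc,\ \xi(Q)=\xi_0 \big\} \le P^{\otimes n}(T_n\in B).
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:Xk}, with $t$ from Proposition~\ref{prop:main}, to each observation of a random sample from $P$. The result is a random sample from a law $Q_k\in\Pc$ with $\xi(Q_k)=\xi_0$. As $k\to\infty$, it converges to the original sample, which almost surely has no ties. The values of $T_n$ therefore converge almost surely, and the Portmanteau theorem gives $\limsup_k Q_k^{\otimes n}(T_n\in B)\le P^{\otimes n}(T_n\in B)$.
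\end{proof}

\begin{remark}~
\begin{enumerate}[(i)]
\item Take $B=[0,\infty)$, $\xi_0=1$ and $P=P_0$, the uniform law on $[0,1]^2$. Then the infimum of the power of the test $\bm 1(T_n\ge0)$ over alternatives with $\xi=1$ is at most its rejection probability under $P_0$. This is Lemma~3.1 of \cite{BucDet24}.

\item For rank tests, rounding also gives an explicit bound. If $(X,Y)\sim P_0$, then $U=(\lfloor kX\rfloor+Y)/k$ is uniform and $Y=\langle kU\rangle$ almost surely. The law $S_k$ of $(U,Y)$ is thus the well-known sawtooth, and $\xi(S_k)=1$. In a sample of size $n$, replacing $X$ by $U$ changes no rank unless two observations share the value of $\lfloor kX\rfloor$, which has probability $1/k$ for each pair. Hence every rank test $\varphi_n$ satisfies
\[
\big| \Exp_{S_k^{\otimes n}}[\varphi_n]-\Exp_{P_0^{\otimes n}}[\varphi_n] \big| \le \frac{n(n-1)}{2k}.
\]
\end{enumerate}
\end{remark}

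\section{Implications for interval estimation}
\label{sec:intervals}

Consider an interval $C_n=[T_n^-,T_n^+]$ with regular endpoints $T_n^-\le T_n^+$, and denote its worst-case coverage probability by
\[
c_n=\inf_{Q\in\Pc} Q^{\otimes n}\big(\xi(Q)\in C_n\big).
\]

\begin{lemma} \label{lem:ci}
For all $P\in\Pc$ and $\xi_0\in[\xi(P),1]$,
\[
P^{\otimes n}(\xi_0\in C_n)\ge c_n
\qquad\text{and}\qquad
P^{\otimes n}\big([\xi(P),1]\subset C_n\big)\ge 2c_n-1 .
\]
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:closed} for $T_n=(T_n^-,T_n^+)$ and $B=\{(a,b): a\le\xi_0\le b\}$. By that bound, $C_n$ misses each of the points $\xi(P)$ and $1$ with probability at most $1-c_n$. If it misses neither, it contains $[\xi(P),1]$.
\end{proof}

\begin{remark}
If $c_n\ge1-\alpha$, the two probabilities are at least $1-\alpha$ and $1-2\alpha$, respectively. If only $\liminf_n c_n\ge1-\alpha$, the same is true of their lower limits. These are the four assertions of Lemma~4.1 in \cite{BucDet24}.
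\end{remark}

\end{document}
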